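\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\Ev}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tmin}{T_{\min}}
\newcommand{\Tmax}{T_{\max}}

\title{A Short Proof of the Regret Guarantees for\\ Item-Item Collaborative Filtering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bresler, Shah and Voloch showed that when the item space has doubling dimension $d$, item-item collaborative filtering with $N$ users has regret $\widetilde{\mathcal O}(T^{\frac{d+1}{d+2}})$ for a long initial period, and regret of slope $\mathcal O(N^{-\frac1{d+5}})$ afterwards. We obtain this guarantee in about a page, using a simplified algorithm with no nets, partitions or epochs. If every user likes at least a $\nu$ fraction of the items, its expected regret is at most $1/\nu+\eta T$ at all times, where $\eta$ is $\nu^{-1}N^{-\frac1{d+1}}$ up to a power of $\log N$. This one inequality implies both regimes and the cold-start bound. A separate appendix gives a short analysis of the original algorithm, with two adjustments to a stopping rule.
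\end{abstract}

\section{Introduction}

Item-item collaborative filtering (CF) offers a user items that resemble one the user has already liked, where resemblance is learned from the ratings of other users. Bresler, Shah and Voloch \cite{BSV} gave a theoretical account of its success. Their algorithm, \textsc{item-item-cf}, clusters the whole item space at finer and finer scales, and the analysis must control the similarity tests, the nets, the block sizes, the exploration budget and each user's progress through the blocks.

In this paper we show that the same guarantees need much less. One liked item per user is enough, because the neighborhood of that item holds an unlimited supply of further recommendations.

\subsection{Model}

We use the model of \cite{BSV}. There are $N$ users and infinitely many items. The preference $L_{u,i}$ of user $u$ for item $i$ is $+1$ (like) or $-1$ (dislike), and the vector $L_{\cdot,i}$ is the \emph{type} of $i$. Types of fresh items are independent draws from an unknown distribution $\mu$ on $\{-1,+1\}^N$. At step $t=1,2,\dots$ an independent uniform user $U_t$ visits. The algorithm, knowing $U_t$ and the past feedback, recommends an item $I_t$ and observes $L_{U_t,I_t}$. No user may be shown the same item twice.

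\subsection{Performance measure}

Time is counted in units of $N$ steps, and regret is the number of dislikes per user:
\[
\RR(T)=\frac1N\,\#\{t\le TN: L_{U_t,I_t}=-1\}.
\]

\subsection{Main results}

Under the assumptions of \cite{BSV}, recalled in Section~\ref{sec:structure}, our algorithm \textsc{seed-cf} satisfies
\begin{equation}\label{eq:linear}
\EE[\RR(T)]\le \frac1\nu+\eta_N T\quad\text{for all }T\ge0,
\qquad\text{where }\ \eta_N=\frac{200\ln^3N}{\nu}\Big(\frac{\ln N}{N}\Big)^{\frac1{d+1}}.
\end{equation}
Both guarantees of \cite{BSV} follow. Section~\ref{sec:main} has the precise statements.

\subsubsection{Cold-start time}
The cold-start time is the least $T+\Gamma$, over $T,\Gamma\ge0$, such that $\EE[\RR(T+\Delta)-\RR(T)]\le0.1\Delta$ for all $\Delta>\Gamma$. For large $N$, \eqref{eq:linear} bounds it by $20/\nu$. The bound in \cite{BSV} is $f(\nu,d)/N+\widetilde{\mathcal O}(1/\nu)$.

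\subsubsection{Improving accuracy}
The main theorem of \cite{BSV} gives regret $\widetilde{\mathcal O}(T^{\frac{d+1}{d+2}})$ until a time of order $N^{\frac{d+2}{d+5}}$, and slope of order $N^{-\frac1{d+5}}$ from then on. The first regime needs no separate argument, since
\[
N^{-\frac1{d+5}}\,T\le T^{\frac{d+1}{d+2}}\qquad\text{whenever }T\le N^{\frac{d+2}{d+5}}.
\]
A linear bound with a constant intercept and a small enough slope therefore implies the whole theorem, and we can work at a single scale.

\subsection{Related Work}

The model, the assumptions and the target theorem come from \cite{BSV}, as does the idea of probing items until one is liked and then recommending its neighbors. We know of no other proof of that theorem. The papers \cite{BK,KB} obtain nearly matching upper and lower bounds in a different model, with finitely many types and a random preference matrix. The benefit of exploring only part of the item space was pointed out in \cite{BK}, and our algorithm relies on it.

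Our exploration rule adapts the success-run strategy of Berry, Chen, Zame, Heath and Shepp \cite{Berry} for bandits with infinitely many arms: drop an arm at its first failure, unless it has already survived a long run. Related sequential tests are used for recommendation without repeats in \cite{Ariu}, for statistically identical users. The number of visits by the busiest user enters the bounds there as it does here. That a poor candidate rarely survives a random sample is the usual Occam argument \cite{Occam}, and asymmetric item similarities appear in \cite{DK}. Our contribution is the reduction of the problem of \cite{BSV} to separate success-run searches, by means of the seeds and rounds of Section~\ref{sec:algorithm}.

\section{Structure in Data}\label{sec:structure}

\subsection{Need for Structure}

If $\mu$ is uniform, past feedback says nothing about unseen ratings. The assumptions of \cite{BSV} are as follows, for given $d\ge0$ and $\nu\in(0,1/4)$.
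\begin{itemize}
\item[$(\mathbf{A1})$] The doubling dimension of $\mu$ is at most $d$.
\item[$(\mathbf{A2})$] The $\mu$-mass of the items liked by any one user lies in $[\nu,2\nu]$, and so does the fraction of users who like any one item.
\end{itemize}
Note that $\mathbf{A2}$ forces $N\ge3$.

\subsection{Item Types and Doubling Dimension}

Let $\gamma(x,y)$ be the fraction of users who disagree on $x$ and $y$, and let $\BB(x,r)$ be the closed ball in this metric. Assumption $\mathbf{A1}$ means that $\mu(\BB(x,2r))\le2^d\mu(\BB(x,r))$ whenever $\mu(x)>0$ and $r>0$. Doubling the radius $\lceil\log_2(1/r)\rceil$ times reaches the whole space, so
\begin{equation}\label{eq:ball}
\mu(\BB(x,r))\ge(r/2)^d\qquad\text{if }\mu(x)>0\text{ and }0<r\le1.
\end{equation}

\section{Item-item collaborative filtering algorithm}\label{sec:algorithm}

Set aside a sequence of fresh items $a_1,a_2,\dots$, called \emph{seeds}. Every user is shown the seeds in this order until liking one, and stays with that seed forever.

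\emph{Round} $j$ consists of the $j$th visits of all $N$ users. Different rounds may overlap in time. The \emph{position} of a visit is its chronological rank, from $1$ to $N$, within its round. It is known when the visit occurs. For each $k<j$ there is a \emph{slot} $(k,j)$, which holds the item currently offered in round $j$ to the users whose seed is $a_k$.

\begin{quote}
\textsc{seed-cf}, on the $j$th visit of user $u$:
\begin{enumerate}
\item If $u$ has not yet liked a seed, recommend $a_j$.
\item If $u$ has liked $a_k$, call \textsc{serve} on slot $(k,j)$.
\end{enumerate}
\end{quote}

\section{Explore: filling a slot}

A slot stores a \emph{candidate} item $x$ and the position $s$ at which it was installed. Initially $x$ is fresh and $s=0$. A candidate is on trial for the next
\[
q=\Big\lfloor\tfrac18\,(N/\ln N)^{\frac1{d+1}}\Big\rfloor
\]
positions of the round. One dislike during the trial discards it. Otherwise it is \emph{kept} for the rest of the round.

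\begin{quote}
\textsc{serve}, for user $u$ at position $p$:
\begin{enumerate}
\item Recommend $x$ to $u$.
\item If $u$ dislikes $x$ and $p\le s+q$, replace $x$ by a fresh item and set $s=p$.
\end{enumerate}
\end{quote}

This is the entire algorithm. A user meets each seed and each slot at most once, and these share no items, so no recommendation is repeated.

The trial is a one-sided similarity test between $a_k$ and $x$: it fails on meeting a user who liked $a_k$ and dislikes $x$. Its length is counted in visits of \emph{all} users in the round, including those who do not use the slot. For this reason one value of $q$ suits every seed, however many users it has.

\section{Main Results}\label{sec:main}

\subsection{Cold-start time and regret bound}

We assume $\mathbf{A1}$ and $\mathbf{A2}$ throughout. The next three theorems are proved in Appendices~\ref{app:explore} and~\ref{app:main}.

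\begin{theorem}[Linear Bound]\label{thm:linear}
\textsc{seed-cf} satisfies \eqref{eq:linear} for every $N$.
\end{theorem}

\begin{theorem}[Cold-Start Performance]\label{thm:cold}
If $N$ is large enough that $\eta_N\le1/20$, the cold-start time of \textsc{seed-cf} is at most $20/\nu$.
\end{theorem}

Every algorithm needs some condition on $N$ here. The lower bound $(1-2\nu)T/N$ on regret in \cite{BSV} can exceed $0.1T$ when $N$ is small.

We now state the main bound in the form given in \cite{BSV}. That form presupposes $\Tmin<\Tmax$, since otherwise $\beta$ is undefined.

\begin{theorem}[Regret Upper Bound]\label{thm:regret}
There are positive $g(\nu,d)$ and $h(\nu,d)$ such that \textsc{seed-cf} satisfies
\begin{equation}\label{eq:regret}
\EE[\RR(T)]\le
\begin{cases}
\Tmin+\alpha\,(T-\Tmin)^{\frac{d+1}{d+2}}\log_2(T-\Tmin), & \Tmin<T\le\Tmax,\\
\beta+\eps_N(T-\Tmax), & T>\Tmax,
\end{cases}
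\end{equation}
with $\Tmin=4/\nu$, $\alpha=1$, $\Tmax=gN^{\frac{d+2}{d+5}}$ and $\eps_N=hN^{-\frac1{d+5}}$. Here $\beta$ is the value of the first line at $T=\Tmax$.
\end{theorem}

In \cite{BSV}, $\Tmin=\widetilde{\mathcal O}(1/\nu)+f(\nu,d)/N$ and $\alpha$ depends on $\nu$ and $d$. Our proof also gives \eqref{eq:regret} with the smaller slope $\eta_N$ and the longer horizon $(2\eta_N)^{-(d+2)}$.

\subsection{Comparison with the original algorithm}\label{sec:compare}

The bound \eqref{eq:regret} is stated in \cite{BSV} for \textsc{item-item-cf}, and most of our savings come from simplifying the algorithm. The original also has a short analysis, which we give in Appendix~\ref{app:original}. Nothing above depends on it.

In that appendix we adopt the accounting of \cite{BSV}: a rating requested by a similarity test costs one exploration step and has no other effect. (\textsc{seed-cf} needs no such convention.) We also make two adjustments to the stopping rule of the subroutine that builds a net for precision $\eps$.
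\begin{itemize}
\item Its size limit is raised from $(8/\eps)^d$ to $(11/\eps)^d$. This is because $\mathbf{A1}$ gives $(r/2)^d$ in \eqref{eq:ball}, where \cite{BSV} uses $r^d$.
\item It draws no more items than the number to be partitioned. Its loop bounds otherwise allow about $\eps^{-3d-1}$ ratings, while \cite{BSV} budgets about $\eps^{-2d-3}$.
\end{itemize}
We make no claim about the unadjusted pseudo-code.

\begin{proposition}\label{prop:original}
With these conventions, \textsc{item-item-cf} satisfies \eqref{eq:regret} whenever $\min(T,\Tmax)\ge\Tmin+2$, with $\Tmin=100/\nu+f/N$, $g=1$, and $f,\alpha,h$ depending only on $\nu$ and $d$. For large $N$ its cold-start time is at most $20\,\Tmin$.
\end{proposition}

The margin of $2$ keeps the logarithm in \eqref{eq:regret} at least $1$.

\section{Discussion}

The proof of \eqref{eq:linear} uses only two facts: every user likes a $\nu$ fraction of the items, and balls have the mass \eqref{eq:ball}. We have not tried to optimize the logarithms, and we do not know the best possible slope.

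The proof also shows a limitation of the performance measure. Regret does not reward variety, so an algorithm may serve a user from a single seed forever. A measure that asked for coverage of each user's tastes might well require the global clustering of \cite{BSV}.

\appendix

\section{Correctness of Explore}\label{app:explore}

We first bound the number of dislikes caused by one slot. Assume $q\ge1$. Then $N\ge(8q)^{d+1}\ln N$, and in particular $q\le N/8$ and $\ln N\ge2$.

\begin{lemma}[Slot Lemma]\label{lem:slot}
Let $G$ be a fixed set of users who all like a type $a$ with $\mu(a)>0$. Suppose the $N$ users visit once each, in uniformly random order, and those in $G$ are served from one slot. Then the expected number of dislikes in the slot is at most $3N\ln N/q$.
\end{lemma}

\begin{proof}
Let $m=\lceil N/(2q)\rceil$. Consider one of the first $m$ candidates, $x$, and condition on everything before its installation. It is installed at a position $s\le(m-1)q<N/2$. Its type has law $\mu$, and independently the remaining $N-s>N/2$ users come in uniform order.

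Let $Y$ be the number of remaining users who belong to $G$ and dislike $x$. The candidate is kept exactly when none of them is among the next $q$ visitors. It causes $Y$ dislikes if it is kept, and one otherwise. We have
\begin{equation}\label{eq:keep}
1-\frac{2qY}{N}\ \le\ \Prob(x\text{ is kept}\mid\text{type of }x)\ \le\ \Big(1-\frac YN\Big)^q\le e^{-qY/N}.
\end{equation}
The lower bound is a union bound. The upper bound holds because, until one of the $Y$ users appears, each visitor is one of them with probability at least $Y/N$.

\emph{Some candidate is kept.} All of $G$ likes $a$, so $Y\le N\gamma(a,x)$. By \eqref{eq:ball}, with probability at least $(8q)^{-d}$ we have $\gamma(a,x)\le1/(4q)$, and then the lower bound in \eqref{eq:keep} is at least $1/2$. Hence the first $m$ candidates are all discarded with probability at most
\[
\exp\Big(-\frac{m}{2(8q)^{d}}\Big)\le\exp\Big(-\frac{2N}{(8q)^{d+1}}\Big)\le N^{-2}.
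\]

\emph{The kept candidate is good.} By the upper bound in \eqref{eq:keep}, the probability that one of the first $m$ candidates is kept with $Y>2N\ln N/q$ is at most $mN^{-2}$.

These two failure events have total probability at most $(m+1)N^{-2}\le1/N$, and there are never more than $N$ dislikes. So the expected number of dislikes is at most
\[
(m-1)+\frac{2N\ln N}{q}+1\le\frac{3N\ln N}{q}.\qedhere
\]
\end{proof}

\section{Proof of Main Results}\label{app:main}

It remains to count the slots in use.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
If $T<1$, or if $q=0$ (in which case $\eta_N>1$), the claim follows from $\RR(T)\le T$. So assume $T,q\ge1$. Draw in advance the types of the seeds and a separate sequence of fresh items for each slot. These are independent of each other and of the visits.

\emph{Seeds.} Let $\kappa(u)$ be the index of the first seed that $u$ likes. By $\mathbf{A2}$, $\Prob(\kappa(u)>k)\le(1-\nu)^k$, so $\EE[\kappa(u)]\le1/\nu$. Let $G_k=\{u:\kappa(u)=k\}$, and let $K$ be the number of nonempty sets $G_k$. In expectation at most one user has $\kappa(u)>\lceil\nu^{-1}\ln N\rceil$, so
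\[
\EE[K]\le\lceil\nu^{-1}\ln N\rceil+1\le2\nu^{-1}\ln N.
\]

\emph{Rounds.} Let $J$ be the largest number of visits made by one user up to time $T$. By Jensen's inequality, $e^{\EE[J]}\le\EE[e^J]\le N\big(1+\frac{e-1}N\big)^{TN}\le Ne^{2T}$, so
\[
\EE[J]\le\ln N+2T\le2T\ln N.
\]

\emph{Slots.} Condition on the seeds and on $J$. Relabeling the users changes neither $J$ nor the law of the visits, so the order of the users in any fixed round is still uniform. Slot $(k,j)$ serves exactly the users in $G_k$, who all like $a_k$, so Lemma~\ref{lem:slot} applies to it. By time $T$ only slots with $G_k\ne\varnothing$ and $j\le J$ have been used. There are at most $KJ$ of them, and we charge each for its whole round.

Finally, $K$ depends only on the seeds and $J$ only on the visits, so they are independent. Adding the disliked seeds gives
\[
\EE[\RR(T)]\le\frac1\nu+\EE[K]\,\EE[J]\,\frac{3\ln N}{q}\le\frac1\nu+\frac{12\ln^3N}{\nu q}\,T.
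\]
Since $q\ge\frac1{16}(N/\ln N)^{\frac1{d+1}}$, this proves \eqref{eq:linear}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regret}]
Let $h=\sup_{N\ge3}\eta_NN^{\frac1{d+5}}<\infty$ and $g=(2h)^{-(d+2)}$. Then $\eps_N\ge\eta_N$ and $\Tmax=(2\eps_N)^{-(d+2)}$. It suffices to show that the line $1/\nu+\eps_NT$ lies below the right side of \eqref{eq:regret}. Both have slope $\eps_N$ after $\Tmax$, so we may assume $\Tmin<T\le\Tmax$.

Put $x=T-\Tmin$ and $b=\frac{d+1}{d+2}$. From $\Tmax>1$ we get $\eps_N<1/2$, and from $x\le\Tmax$ we get $\eps_Nx\le x^b$. Also $x^b(1-\log_2x)\le3$: this is clear for $x\ge2$, and for $x=2y<2$ the left side is at most $2\sqrt y\log_2(1/y)<3$. Since $3<1/\nu$,
\[
\frac1\nu+\eps_NT\le\frac1\nu+\frac{\Tmin}2+x^b\le\frac3\nu+3+x^b\log_2x\le\Tmin+x^b\log_2x.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cold}]
Take $T=0$ and $\Gamma=20/\nu$. For $\Delta>\Gamma$, \eqref{eq:linear} gives $\EE[\RR(\Delta)]\le\Delta/20+\Delta/20$.
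\end{proof}

\section{More on the Original Algorithm}\label{app:original}

This appendix proves Proposition~\ref{prop:original}. Constants in $\mathcal O$ and $\Omega$ depend on $\nu$ and $d$, and as in \cite{BSV} we ignore rounding. We may assume that $N$ is large in terms of $\nu$ and $d$, since otherwise $\RR(T)\le T$ gives \eqref{eq:regret} once $\alpha$ and $h$ are large. We also have $d\ge1$. Indeed, by $\mathbf{A2}$ the support of $\mu$ has at least two points, and if $x,y$ are a closest pair with $\mu(x)\le\mu(y)$, then doubling $\BB(x,\gamma(x,y)/2)$ at least doubles its mass.

\subsection{The algorithm}

For a constant $c=c(\nu,d)>0$ whose value is immaterial here, epoch $\tau\ge1$ has parameters
\[
\eps_\tau=\frac{\nu}{2960}\max\big(2^{-\tau},cN^{-\frac1{d+5}}\big),\qquad
M_\tau=\frac{2^{\max(3.5d,8)}(3d+1)}{\nu\,\eps_\tau^{d+2}}\ln\frac2{\eps_\tau},\qquad
D_\tau=\frac{\nu M_\tau}2 .
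\]
The epoch lasts $ND_\tau$ steps. Each step is, with probability $\eps_\tau$, an Explore step available for building the partition of the next epoch. The first partition is built beforehand, in at most $f(\nu,d)$ steps. We now drop the index $\tau$.

A \emph{$(\rho,\delta)$-test} of two items samples $\lceil630(d+1)\rho^{-1}\ln(1/\delta)\rceil$ independent uniform users. It calls the items similar if less than a $0.9\rho$ fraction of the sample disagrees on them. Let $S=(11/\eps)^d$ and $w=(10/\eps)^d\ln(4S/\eps)$.
\begin{itemize}
\item \emph{Net.} Draw fresh items. Accept each as a center unless an $(\frac\eps2,\frac{\eps}{8wS^2})$-test finds it similar to an earlier center. Stop at $S$ centers, after more than $w$ consecutive rejections, or after $M$ draws. Let $\mathcal C$ be the set of centers.
\item \emph{Partition.} Draw $M$ more items and compare each with every center by a $(0.6\eps,\frac{\eps}{4M|\mathcal C|})$-test. Assign each to a random similar center, if there is one. The resulting classes are the blocks, except that classes larger than $1/\eps$ are cut into blocks of size between $1/(2\eps)$ and $1/\eps$.
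\item \emph{Exploit.} Each user goes through the blocks in random order, is shown a random \emph{probe} from each, and is shown the rest of the block if the probe is liked. We call this sequence the user's \emph{list}. Any step after the list ends is counted as a dislike.
\end{itemize}

Let $Z_u$ be the number of blocks, plus the number of unassigned items, plus the number of items that $u$ rates differently from $u$'s probe in the same block. The list of $u$ contains at most $Z_u$ disliked items, and omits at most $Z_u$ of the liked items among the $M$.

\subsection{Making the Partition}

\begin{lemma}\label{lem:partition}
There is an event $\Ev$, determined before the epoch and of probability at least $1-2\eps$, on which the partition is finished in time, and for which $\frac1N\sum_u\EE[Z_u\mathbf 1_{\Ev}]\le6\eps M$.
\end{lemma}

\begin{proof}
Imagine the construction run to completion. We exclude three failures.

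\emph{Tests.} A test \emph{errs} if it answers similar when $\gamma\ge\rho$, or dissimilar when $\gamma\le5\rho/6$. By Theorem~\ref{thm:chernoff} with $\lambda=0.1$ and $\lambda=0.08$, a test with $n$ samples errs with probability at most $e^{-\rho n/390}\le\delta$. The net uses at most $2wS^2$ tests and the partition uses $M|\mathcal C|$. So some test errs with probability at most $\eps/2$.

\emph{Coverage.} Call a type \emph{covered} if it is within $\eps/2$ of a center, and let $v=\eps^{-1}\ln(2S/\eps)$. The parameters satisfy $v\le w$ and $S(v+1)\le M$. Suppose no test errs. Then the balls of radius $\eps/5$ around the centers are disjoint, so \eqref{eq:ball} gives $|\mathcal C|\le(10/\eps)^d<S$. Whichever of the other two rules stops the net, some acceptance is followed by $v$ consecutive rejections, and these draws are covered. For each $i\le S$, the probability that the uncovered mass exceeds $\eps$ after the $i$th acceptance, and yet the next $v$ draws are covered, is at most $e^{-\eps v}=\eps/(2S)$. So, apart from a further probability $\eps/2$, the final uncovered mass is at most $\eps$.

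\emph{Time.} There are at most $2MS$ tests, which need $\mathcal O(M\eps^{-d-2})$ ratings in all. For $\tau\ge2$, the number of Explore steps in the previous epoch is binomial with mean $\Omega(\eps MN)$. The ratio of need to mean is $\mathcal O(\eps^{-d-3}/N)=\mathcal O(N^{-\frac2{d+5}})$. For large $N$ this ratio is below $1/2$ and the mean exceeds $4/\eps$. By Chebyshev's inequality, time runs out with probability at most $\eps$.

Let $\Ev$ be the event that none of these failures occurs. On $\Ev$ there are at most $S+2\eps M\le3\eps M$ blocks. Only uncovered items are unassigned, and they contribute at most $\eps M$ in expectation. Blocks have diameter at most $1.2\eps$, so the last term of $Z_u$, averaged over users and probes, is at most $1.2\eps M$.
\end{proof}

\subsection{Quick Recommendations}

\begin{lemma}\label{lem:epoch}
The expected regret in the first $T\le D$ time units of an epoch is at most $100(\eps T+1)/\nu$.
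\end{lemma}

\begin{proof}
Let $n$ be the number of visits of user $u$ in this period. It has mean $T$ and variance at most $T$, and is independent of $\Ev$ and of the list. Fix $n$, the partition and the probes. Let $\ell_k\le1/\eps$ be the number of entries of the list from block $k$, and put $\Lambda=\sum_k\ell_k$ and $\theta=1/(n+1/\eps)$.

Order the blocks by independent uniform labels $t_k\in[0,1]$, and let $V_k=\sum_{j:\,t_j\le t_k}\ell_j$. Block $k$ meets the first $n$ entries only if $\theta V_k\le1$. Since $1-e^{-y}\ge y/2$ on $[0,1]$,
\[
\Prob(\theta V_k\le1)\le e\,\EE[e^{-\theta V_k}]
=e\int_0^1e^{-\theta\ell_k}\prod_{j\ne k}\big(1-t(1-e^{-\theta\ell_j})\big)\,dt
\le e\int_0^1e^{-t\theta\Lambda/2}\,dt\le\frac6{\theta\Lambda}.
\]

Call $u$ \emph{typical} if $\Ev$ holds and $\Lambda\ge2\nu M/3=4D/3$. A typical user's expected number of Exploit dislikes is thus at most
\[
\frac{9(n+1/\eps)Z_u}{\nu M}+(n-4D/3)_+ .
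\]
Now take expectations and average over $u$. By Lemma~\ref{lem:partition} the first term contributes at most $54(\eps T+1)/\nu$. The second contributes at most $3\,\EE[(n-T)^2]/D\le\eps T$.

If $u$ is not typical, then $\Ev$ fails, or $u$ likes fewer than $5\nu M/6$ of the $M$ items, or $\Ev$ holds and $Z_u>\nu M/6$. Averaged over $u$, these events have probabilities at most $2\eps$, $36/(\nu M)\le\eps$ (Chebyshev) and $36\eps/\nu$ (Markov). Charging all $n$ visits costs at most $39\eps T/\nu$. The Explore steps add at most $\eps T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:original}]
Of the first $T$ time units after epoch $1$ begins, let $T_\tau\le D_\tau$ fall in epoch $\tau$. Since $\eps_\tau D_\tau\ge1$, the term $+1$ in Lemma~\ref{lem:epoch} can be charged to the preceding epoch whenever there is one. Hence
\[
\EE[\RR(T)]\le\Tmin+\frac{200}\nu\sum_\tau\eps_\tau T_\tau .
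\]
As $200\eps_\tau/\nu\le1/20$, the cold-start time is at most $20\,\Tmin$.

Let $T_*=\min(T,\Tmax)$ and $\rho=T_*^{-\frac1{d+2}}\ge N^{-\frac1{d+5}}$. The epochs in which $\eps_\tau$ is at most $\rho$, or has stopped decreasing, contribute $\mathcal O(\rho T)$ to the sum. Over the other epochs $\eps_\tau$ halves and stays above $\rho$, so their terms $\eps_\tau D_\tau$ add up to $\mathcal O(\rho^{-d-1}\ln(2/\rho))$. Therefore
\[
\EE[\RR(T)]\le\Tmin+\mathcal O\big(T_*^{\frac{d+1}{d+2}}\log_2T_*\big)+\mathcal O\big(N^{-\frac1{d+5}}\big)\,(T-T_*).
\]
Since $\Tmin=\mathcal O(1)$ and $T_*\ge\Tmin+2$, we may replace $T_*$ by $T_*-\Tmin$ in the middle term. This is \eqref{eq:regret}.
\end{proof}

\section{Chernoff Bound}

Only Appendix~\ref{app:original} uses this standard estimate; see \cite{McD}.

\begin{theorem}\label{thm:chernoff}
If $X$ is binomial with mean $\bar X$ and $\lambda\ge0$, then
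\[
\Prob\big(X\ge(1+\lambda)\bar X\big)\le e^{-\lambda^2\bar X/(2+\lambda)}
\qquad\text{and}\qquad
\Prob\big(X\le(1-\lambda)\bar X\big)\le e^{-\lambda^2\bar X/2}.
\]
\end{theorem}

\end{document}
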